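# Complete Identification of Causal Effects in Partially Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-Markovian structural equation models in which an arbitrary subset of the directed edges is linear and everything else is non-parametric. We first give a graphical criterion that is necessary and sufficient for an interventional distribution to be identified at generic values of the linear coefficients. We then extend recursive c-component decomposition by integrating c-factors along oblique lines, and obtain a sound and complete polynomial-time algorithm. With no linear edges, the criterion is the hedge criterion of the non-parametric theory. Finally, we characterize the identified coefficients, and show that the problem becomes coNP-hard if an effect must be identified at every value of the coefficients.

## 1 Introduction

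Researchers who use structural equation models (SEMs) seldom know equally much about all the mechanisms they describe. A subsidy may shift a price linearly, while the response of demand to that price has unknown form and interacts with unobserved tastes. Such partially linear specifications are common in applied work (Robinson, 1988). Graphical identification theory, however, has been developed mainly for two extremes, in which no edge or every edge is linear.

For non-parametric models the problem is solved. The algorithm of Tian and Pearl (2002) alternates between decomposing the graph into c-components and marginalizing descendants. Huang and Valtorta (2006) and Shpitser and Pearl (2006) proved it complete, and the latter described the obstruction, called a *hedge*.

For linear models there are many sufficient conditions. They include instrumental sets (Brito and Pearl, 2002), the half-trek criterion (Foygel et al., 2012), auxiliary variables (Chen et al., 2017) and cutsets (Kumor et al., 2019, 2020). There are also algebraic procedures (Dörfler et al., 2024; Hollering et al., 2026). Exact graphical criteria are known for injectivity of the Gaussian parametrization (Drton et al., 2011) and for non-Gaussian errors (Tramontano et al., 2024). Chen (2015) noticed that the linear methods of the time missed coefficients that are identified without any linearity, and repaired this by importing recursive decomposition (see also Drton and Weihs, 2016). The resulting method still needs every equation to be linear.

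Between the extremes, particular designs are understood. The best known is the control function method, in which a restricted treatment equation identifies an unrestricted response (Blundell and Powell, 2003; Imbens and Newey, 2009). General graphs have been studied under other kinds of added assumptions (Tikka et al., 2019; Shpitser et al., 2023; Chen and Darwiche, 2024). To our knowledge, no complete method is known for the following question: given a causal graph and a list of edges assumed linear, which causal effects are identified?

In this paper, we answer this question for every acyclic graph, every set of linear edges, and all sets of treatments and outcomes. The variables are real-valued with positive densities. As in the linear literature, we allow a null set of exceptional coefficients. As in the non-parametric literature, we allow no exceptions among the unknown functions and error distributions.

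We show that only one operation has to be added to recursive decomposition. Marginalization integrates a c-factor along a coordinate axis, and linear edges allow it to be integrated along other lines. A maximum flow tells us when a suitable line exists, and the line can be found even when the coefficients that define it are not identified. When the recursion fails, we construct two models that agree on the observed distribution and disagree on the effect.

## 2 Preliminaries

Let $G$ be an acyclic graph with directed and bidirected edges on $V=\{1,\dots,n\}$, numbered in topological order. Each directed edge is marked as *linear*, written $p\Rightarrow v$, or *non-parametric*, written $p\to v$. This splits the parents $Pa(v)$ into $Lin(v)$ and $Non(v)$. We put $Non(S)=\bigcup_{v\in S}Non(v)$, a set that may meet $S$.

A set $S$ is *c-connected* if the bidirected edges within $S$ connect it. The *c-components* of $S$ are its maximal c-connected subsets. We write $S_{\le w}$ and $S_{<w}$ for initial segments of $S$, $\mathbb R^S$ for the vectors in $\mathbb R^V$ that vanish outside $S$, and $e_v$ for the unit vectors.

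A *model* for $G$ consists of equations
$$Z_v=\sum_{p\in Lin(v)}\lambda_{pv}Z_p+f_v(Z_{Non(v)},U_v),\qquad v\in V,$$
where the $Z_v$ are real and the error terms $U_v$ take values in arbitrary spaces. We assume the following.

**(A1)** If no bidirected edge joins the disjoint sets $S$ and $S'$, then $U_S$ and $U_{S'}$ are independent.

**(A2)** Each $f_v$ is continuous in its first argument. For each $z\in\mathbb R^V$, the vector $(f_v(z_{Non(v)},U_v))_{v\in V}$ has a positive density $q_V(r\mid z)$. This density and its marginals $q_S(r_S\mid z)=\int q_V(r\mid z)\,dr_{V\setminus S}$ are finite and jointly continuous in $(r,z)$.

Assumption (A2) is a positivity and continuity condition of the kind needed for causal inference with continuous variables (Gill and Robins, 2001). By continuity, $q_S$ depends on $z$ only through $z_{Non(S)}$, and it factorizes over the c-components of $S$.

Let $\Lambda=(\lambda_{pv})$ be the matrix of coefficients, with zeros off the linear edges. Let $L=I-\Lambda$, and let $\ell_v$ be column $v$ of $L$. Thus
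$$\ell_v\cdot z=z_v-\sum_p\lambda_{pv}z_p,\qquad (Lu)_k=u_k-\sum_c\lambda_{kc}u_c .$$
The *c-factor* of $S$ is the positive continuous function
$$Q[S](z)=q_S\big((\ell_v\cdot z)_{v\in S}\mid z\big),\qquad Q[\emptyset]=1 .$$

**Lemma 1.** *When $Z_{V\setminus S}$ is set to $z_{V\setminus S}$ by intervention, $Z_S$ has density $Q[S]$.*

*Proof.* Let $[z]_j$ round each coordinate down to a multiple of $1/j$. Let $Z^j$ solve the equations for $S$ with the first argument of each $f_v$ rounded in this way. On a grid cell these arguments are constant, and the equations form a linear system with determinant one. Hence $Z^j_S$ has density $q_S((\ell_v\cdot z)_{v\in S}\mid [z]_j)$. As $j\to\infty$, we have $Z^j\to Z$ pointwise, and these densities converge locally uniformly to $Q[S]$. Integrating continuous functions of compact support gives the claim. ∎

In particular, $Q[V]$ is the observed density. Fix disjoint sets $X$ of treatments and $Y$ of outcomes. Let $R$ consist of $Y$ and all nodes with a directed path to $Y$ that avoids $X$. All parents of $R$ lie in $R\cup X$, so
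$$P(y\mid do(x))=\int\prod_{C}Q[C](z)\,dz_{R\setminus Y},\qquad z_X=x,\ z_Y=y,\tag{1}$$
where $C$ ranges over the c-components of $R$.

**Definition 1.** A quantity is *identified at $\Lambda$* if it takes the same value in any two models $M$ and $M'$ for $G$ such that $M$ has coefficients $\Lambda$ and both models give $Z$ the same distribution.

The coefficients of $M'$ are unrestricted. For $P(y\mid do(x))$, agreement is required for all $x$.

**Definition 2.** $\Lambda$ is *generic* if every minor of $L$ that is not the zero polynomial in the coefficients is non-zero at $\Lambda$.

Almost every $\Lambda$ is generic. Since $\det L=1$, Jacobi's identity shows that the minors of $L^{-1}$ are, up to sign, the minors of $L$.

## 3 Extending the Hedge Criterion

In a non-parametric model, a node can be marginalized from $Q[S]$ if it has no child in $S$. With linear edges, its influence on its children can sometimes be offset by moving variables outside $S$. We begin by describing the nodes for which this is impossible.

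### 3.1 Preliminary Definitions

A *linear path* is a directed path of linear edges, and a single node counts as one. Let $\nu(J,A)$ be the largest number of vertex-disjoint linear paths from $J$ to $A$. By the Lindström–Gessel–Viennot lemma, a minor of $L^{-1}$ is a non-zero polynomial exactly when vertex-disjoint linear paths join its row set to its column set (see Sullivant et al., 2010). Therefore, for generic $\Lambda$,
$$\operatorname{rank}\,(L^{-1})_{J,A}=\nu(J,A).\tag{2}$$

**Definition 3.** Let $S,A\subseteq V$. A node $k\in S$ is *tied to $A$ in $S$* if
$$\nu\big((V\setminus S)\cup\{k\},A\big)>\nu(V\setminus S,A).$$

We write $\mathcal U(S,A)=\{u\in\mathbb R^S: Lu\in\mathbb R^A\}$.

**Lemma 2.** *Let $k,w\in S$.*

*(i) For generic $\Lambda$, $k$ is tied to $A$ in $S$ if and only if $u_k\neq0$ for some $u\in\mathcal U(S,A)$. A single $u\in\mathcal U(S,A)$ can be chosen that is non-zero at all tied nodes.*

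*(ii) If $k$ is tied to $A$ in $S$, then it is tied to every superset of $A$. Moreover, $k\in A$ or $k$ has a child in $S$.*

*(iii) If $w$ is tied to $A$ in $S$ and $k$ is not, then $k$ is not tied to $A\cup Lin(w)$ in $S$.*

*Proof.* (i) The elements of $\mathcal U(S,A)$ are the vectors $L^{-1}\delta$ with $\delta\in\mathbb R^A$ in the kernel of $(L^{-1})_{V\setminus S,A}$. One of them is non-zero at $k$ exactly when adding row $k$ raises the rank of this matrix. Now apply (2). The second claim holds because a real vector space is not a finite union of proper subspaces.

(ii) This follows from (i) and the formula for $(Lu)_k$.

(iii) Let $J=(V\setminus S)\cup\{k\}$. By Menger's theorem, some set $N$ of size $\nu(V\setminus S,A)$ meets every linear path from $J$ to $A$. Since $w$ is tied, some linear path $\pi$ from $w$ to $A$ avoids $N$. A linear path from $J$ to $Lin(w)$ can be continued along $\pi$, so it must meet $N$. Hence
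$$\nu(J,A\cup Lin(w))\le|N|\le\nu(V\setminus S,A\cup Lin(w)).\qquad∎$$

### 3.2 General Hedge Criterion

**Definition 4.** A *root* is a pair $(T,A)$ of one of two kinds:

1. $(\{v\},Lin(v))$, for a node $v\in R$;
2. $(C,\emptyset)$, for a c-component $C$ of $R$.

A *general hedge* (g-hedge) for $(X,Y)$ with root $(T,A)$ is a c-connected set $F\supseteq T$ such that $F$ meets $X$ and every node of $F\setminus T$ is tied to $A\cup Non(F)$ in $F$.

By Lemma 2(ii), every node of $F\setminus T$ has a child in $F$. It therefore has a directed path to $T$ within $F$. We can now state our main result.

**Theorem 1.** *Let $\Lambda$ be generic. Then $P(y\mid do(x))$ is identified at $\Lambda$ if and only if $G$ has no g-hedge for $(X,Y)$.*

An effect is thus identified either at every generic $\Lambda$ or at none. With no linear edges, being tied to a set means belonging to it. A g-hedge of the second kind is then an ordinary hedge, and one of the first kind becomes one of the second when the c-component of $v$ in $R$ is added to it. Theorem 1 therefore contains the completeness theorem of the non-parametric theory, in its version for positive continuous densities.

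**Example 1.** Consider $t\Rightarrow x\to y$ with $x\leftrightarrow y$, and the effect of $x$ on $y$. The only candidate is $F=\{x,y\}$. The path $t\Rightarrow x$ prevents $x$ from being tied to $\{x\}$, so the effect is identified. The method of Section 4 returns the control function formula $P(y\mid do(x))=|\lambda_{tx}|\int P(x,y\mid t)\,dt$.

**Example 2.** Consider the graph
$$x\Rightarrow w\to y,\qquad m\to t\Rightarrow w,\qquad x\leftrightarrow m\leftrightarrow y\leftrightarrow w .$$
The treatment $x$ has no parent that could serve as an instrument. If either linear edge is made non-parametric, then $\{x,m,w,y\}$ is a g-hedge for the effect of $x$ on $y$. With both edges linear there is none, because a change in $x$ can be offset at $w$ by a change in $t$. With $\rho=\lambda_{xw}/\lambda_{tw}$, Section 4 gives
$$P(y\mid do(x))=\int P(t\mid m)\,P(x',m)\,P\big(w,y\mid x',m,\,t-\rho(x'-x)\big)\,dx'\,dm\,dt\,dw .$$

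We prove necessity next, and sufficiency in Section 4.

### 3.3 Necessity of the Criterion

An *extension* of $\Lambda$ is a matrix $\Gamma=(\gamma_{pv})$, supported on the directed edges, that equals $\Lambda$ on the linear edges. A linear system $Z=\Gamma^{\mathsf T}Z+\epsilon$ is a system of our form with coefficients $\Lambda$, since the remaining terms can be absorbed into the $f_v$.

All counterexamples below are built from independent latent variables, with at most one shared latent variable per bidirected edge. Theorem 1 therefore also holds if (A1) is replaced by this stronger assumption.

**Lemma 3.** *For generic $\Lambda$, there are an extension $\Gamma$ and a vector $\tau\in\mathbb R^Y$ such that $a=(I-\Gamma_{R,R})^{-1}\tau$ is non-zero at every node of $R$.*

*Proof.* Regard $a_v$ as a polynomial in $\tau$ and in the entries of $\Gamma$ on the non-parametric edges. It is a sum over directed paths from $v$ to $Y$ within $R$. Fix one such path, ending at $y$, and consider the monomial formed by $\tau_y$ and the non-parametric edges of the path. By acyclicity, all paths with this monomial traverse those edges in the same order.

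The coefficient of the monomial is therefore a product of entries of $(L_{R,R})^{-1}$, one for each linear segment of the path. Each of these entries is, up to sign, a minor of $L$ that is not the zero polynomial. So no $a_v$ vanishes identically, and we can choose a point at which none vanishes. ∎

The next construction adapts the Laplacian error covariance of Drton et al. (2011, Lemma 5).

**Lemma 4.** *Let $F$ be c-connected with last node $v$, and let $u$ have support exactly $F\setminus\{v\}$. Let $\delta\in\mathbb R^{Pa(v)}$ agree with $Lu$ outside $Non(F\setminus\{v\})$. Then any extension $\Gamma$ can be altered on the non-parametric edges into $F\setminus\{v\}$ so that $(I-\Gamma)u=\delta$. After this alteration, there are two centered Gaussian linear models for $G$, with matrices $\Gamma$ and $\Gamma-\delta e_v^{\mathsf T}$, that give $Z$ the same distribution.*

*Proof.* We have
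$$((I-\Gamma)u)_p=(Lu)_p-\sum_{w\in F\setminus\{v\}:\ p\in Non(w)}\gamma_{pw}u_w .$$
The sum is empty for $p\notin Non(F\setminus\{v\})$. For the other $p$, the sums can be given arbitrary values independently of each other. This proves the first claim.

Take a spanning tree of bidirected edges in $F$, rooted at $v$, and let $ch(w)$ denote the children of $w$ in this tree. Let $W_w$, $w\in V$, be independent standard normal variables. Put
$$\epsilon_w=\frac1{u_w}\Big(W_w-\sum_{c\in ch(w)}W_c\Big)\quad\text{for }w\in F\setminus\{v\},\qquad \epsilon_w=W_w\quad\text{otherwise},$$
and let $Z=\Gamma^{\mathsf T}Z+\epsilon$. The sum $u\cdot\epsilon$ telescopes, so
$$\delta\cdot Z=u\cdot\epsilon=\sum_{c\in ch(v)}W_c .$$
The same vector $Z$ therefore solves the system with matrix $\Gamma-\delta e_v^{\mathsf T}$ in which $\epsilon_v$ is replaced by $\epsilon_v+\sum_{c\in ch(v)}W_c$. In both systems the error vector is non-singular Gaussian, and each $W_w$ is shared only by the two ends of a tree edge. Hence (A1) and (A2) hold. ∎

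The second construction is a continuous analogue of the parity models of Shpitser and Pearl (2006). We write $\hat g$ for the characteristic function of a density $g$.

**Lemma 5.** *Let $\Gamma$ be an extension, $F$ a c-connected set, and $g_w$, $w\in V$, positive continuous densities on $\mathbb R$. For $w\in F$, let $b_w$ satisfy $\hat g_w(b_w)=0$, and let $\theta_w(z)$ be a linear function of $z_{Non(w)}$. Let $0<\eta<2^{1-n}$. Then there is a model*
$$Z_w=\sum_p\gamma_{pw}Z_p+h_w(Z_{Non(w)},U_w),\qquad w\in V,$$
*in which, for each $z$, the vector $(h_w(z_{Non(w)},U_w))_{w\in V}$ has density*
$$\prod_{w\in V}g_w(\epsilon_w)\cdot\Big[1+\eta\cos\sum_{w\in F}\big(b_w\epsilon_w-\theta_w(z)\big)\Big].\tag{3}$$

*Proof.* Orient a spanning tree of bidirected edges in $F$, and place independent uniform angles on its edges. Let $\Phi_w$ be the sum of the angles leaving $w$ minus the sum of those entering $w$. Put $c=(\eta/2)^{1/|F|}<1/2$. For $w\in F$, the function
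$$g_w(\epsilon)\big[1+2c\cos(b_w\epsilon-\theta_w(z)+\Phi_w)\big]$$
is a positive density in $\epsilon$, because $\hat g_w(b_w)=0$. Let $h_w$ be its quantile function, evaluated at a private uniform variable. Then $h_w$ is continuous in $z$. For $w\notin F$, let $h_w$ be a private variable with density $g_w$. Assumption (A1) holds.

Write the cosines as exponentials and expand the product of the conditional densities. Each term carries a factor $\exp(i\sum_w\sigma_w\Phi_w)$ with $\sigma\in\{0,\pm1\}^F$. This factor has mean zero unless $\sigma$ is constant on the tree, in which case it equals one. The three constant vectors give (3). Integrating out any $\epsilon_w$ removes the factor $g_w$, and also removes the cosine term if $w\in F$. So (A2) holds. ∎

*Proof of necessity in Theorem 1.* Let $F$ be a g-hedge. Take $\Gamma$, $\tau$ and $a$ from Lemma 3, and put $a_w=0$ for $w\notin R$.

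**Root $(\{v\},Lin(v))$.** Here $v$ is the last node of $F$. By Lemma 2(i), some $u\in\mathcal U(F,Lin(v)\cup Non(F))$ is non-zero throughout $F\setminus\{v\}$. Also $u_v=(Lu)_v=0$. Let $\delta$ be $Lu$ with its entries on $Non(F\setminus\{v\})$ set to zero. Then $\delta\in\mathbb R^{Pa(v)}$, and Lemma 4 gives two models with the same observed distribution. The alteration of $\Gamma$ involves only edges into nodes before $v$, so we still have $a_v\ne0$.

Let $k$ be the last node of $F\cap X$. Intervene with $x_k=1$ and all other treatments set to zero, and let $\mu$ and $\mu'$ be the resulting means of $Z$ in the two models. They agree on $X$ and on all nodes before $v$. Subtracting the equations for $R$ gives
$$(I-\Gamma_{R,R})^{\mathsf T}(\mu'-\mu)_R=-(\delta\cdot\mu)\,e_v,\qquad\text{so}\qquad \tau\cdot(\mu'-\mu)=-a_v\,(\delta\cdot\mu).$$
Now $\delta\cdot\mu=\sum_{w\in F}u_w(\mu_w-\sum_p\gamma_{pw}\mu_p)$. The bracket vanishes for $w\notin X$, because the errors are centered. Since $\mu$ vanishes before $k$, the bracket also vanishes for $w<k$ and equals one for $w=k$. Hence $\delta\cdot\mu=u_k\neq0$, and the two effects differ.

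**Root $(C,\emptyset)$.** Choose $u\in\mathcal U(F,Non(F))$ that is non-zero throughout $F\setminus C$. Put $b_w=a_w+u_w$ for $w\in C$, and $b_w=u_w$ for $w\in F\setminus C$. After multiplying $u$ by a large constant, we have $b_w\neq0$ on $F$ and $|b_w|>|a_w|$ on $F\setminus C$.

Write $\epsilon(z)=(I-\Gamma)^{\mathsf T}z$. Both $Lu$ and $(\Gamma-\Lambda)u$ lie in $\mathbb R^{Non(F)}$, so $u\cdot\epsilon(z)$ is a linear function of $z_{Non(F)}$. Split it as $\sum_{w\in F}\theta_w(z)$, with $\theta_w$ linear in $z_{Non(w)}$. Then
$$\sum_{w\in F}\big(b_w\epsilon_w(z)-\theta_w(z)\big)=\sum_{w\in C}a_w\epsilon_w(z).\tag{4}$$

Let $B_w$ be $\{a_w,b_w\}$ for $w\in C$, $\{b_w\}$ for $w\in F\setminus C$, and empty otherwise. Let $g_w$ be the finite Gaussian mixture with
$$\hat g_w(\xi)=e^{-\xi^2/2}\prod_{\beta\in B_w}\cos\frac{\pi\xi}{2\beta}.$$
Apply Lemma 5 twice, with the same $\Gamma$, $g$ and $\eta$. For $M$, use the set $C$, the frequencies $a_w$ and $\theta=0$. For $M'$, use the set $F$, the frequencies $b_w$ and the functions $\theta_w$. Both models have coefficients $\Lambda$. By Lemma 1, their observed densities are obtained by putting $\epsilon=\epsilon(z)$ in (3). By (4), these densities are equal.

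Under $do(x)$, the vector $Z_R$ has density $Q[R]$. Change variables to $\epsilon_R=\epsilon(Z)_R$, which has unit Jacobian. Then $\tau\cdot Z$ equals $a\cdot\epsilon_R$ plus a constant that is the same in both models.

Since $F$ meets $X$, it is not contained in $R$. So in $M'$ the density of $\epsilon_R$ is $\prod_{w\in R}g_w$, and
$$E'\,e^{ia\cdot\epsilon_R}=\prod_{w\in R}\hat g_w(a_w)=0 .$$
In $M$ the cosine term remains, and
$$E\,e^{ia\cdot\epsilon_R}=\frac\eta2\Big(1+\prod_{w\in C}\hat g_w(2a_w)\Big)\prod_{w\in R\setminus C}\hat g_w(a_w).$$
This is non-zero, because $|\hat g_w(2a_w)|<1$ on $C$ and $|a_w|<|b_w|$ on $F\setminus C$. Again the two effects differ. ∎

## 4 Decomposition

Throughout this section, $M$ and $M'$ are models with the same observed distribution, and primes mark objects that belong to $M'$. We call a set $S$ *shared* if $Q[S]=Q'[S]$. By Lemma 1 and continuity, $V$ is shared. By (1), it suffices to show that the c-components of $R$ are shared.

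### 4.1 C-Component Decomposition

The lemmas of this subsection hold for all coefficients, generic or not. The first is the operation that we add to the non-parametric algorithm.

**Lemma 6.** *Let $k\in S$, and let $d\in\mathbb R^V$ satisfy*
$$d_{Non(S)}=0,\qquad \ell_k\cdot d=1,\qquad \ell_w\cdot d=0\ \text{ for }w\in S\setminus\{k\}.\tag{5}$$
*Then $Q[S\setminus\{k\}](z)=\int_{\mathbb R}Q[S](z+sd)\,ds$.*

*Proof.* Moving from $z$ to $z+sd$ adds $s$ to the argument $r_k$ of $q_S$ and changes nothing else on which $q_S$ depends. ∎

The next lemma is the decomposition of Tian and Pearl (2002), with a proof for our setting.

**Lemma 7.** *If $S$ is shared, then so are its initial segments and its c-components.*

*Proof.* If $k$ is the last node of $S$, then $d=e_k$ satisfies (5) in both models. This gives the initial segments. If $C$ is a c-component of $S$ and $w\in C$, factorization gives $Q[S_{\le w}]/Q[S_{<w}]=Q[C_{\le w}]/Q[C_{<w}]$. The product of these ratios over $w\in C$ is $Q[C]$. ∎

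A c-factor need not determine the coefficients of its nodes. It does determine the subspace
$$H(S)=L\,\mathbb R^S+\mathbb R^{Non(S)} .$$

**Lemma 8.** *(i) A vector $d$ is orthogonal to $H(S)$ if and only if $d_{Non(S)}=0$ and $Q[S]$ is constant along every line with direction $d$.*

*(ii) If $S$ is shared and $w\in S$, then $\ell'_w-\ell_w=Lu+b$ for some $u\in\mathbb R^{S_{<w}}$ and $b\in\mathbb R^{Non(S)}$.*

*Proof.* (i) The "only if" part follows from the definition of $Q[S]$. Conversely, each $Q[S_{\le j}]$ is obtained from $Q[S]$ by integrating out coordinates, so it is also constant along $d$. Suppose that $j$ is the first node of $S$ with $\ell_j\cdot d\neq0$. Lemma 6, applied to $S_{\le j}$ and a multiple of $d$, then says that a positive constant has a finite integral over $\mathbb R$. So no such $j$ exists.

(ii) The set $S_{\le w}$ is shared, so $H(S_{\le w})=H'(S_{\le w})$ by (i). Hence $\ell'_w-\ell_w=Lu+b$ with $u\in\mathbb R^{S_{\le w}}$ and $b\in\mathbb R^{Non(S_{\le w})}$. Coordinate $w$ of this equation reads $0=u_w$. ∎

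### 4.2 Recursive Decomposition Along Lines

From now on, the coefficients $\Lambda$ of $M$ are generic. Those of $M'$ remain arbitrary. The equations (5) involve coefficients that may differ between the two models, so we need conditions under which one direction serves for both.

**Lemma 9.** *Let $S$ be shared, and let $k\in S$ not be tied to $Non(S)$ in $S$. Suppose that for each $w\in S$ with $w>k$, either*

*(a) $k$ is not tied to $Lin(w)\cup Non(S)$ in $S$, or*

*(b) $w$ belongs to a shared subset of $S\setminus\{k\}$.*

*Then $S\setminus\{k\}$ is shared.*

*Proof.* If $Lu+b=0$ with $u\in\mathbb R^S$ and $b\in\mathbb R^{Non(S)}$, then $u_k=0$ by Lemma 2(i). So $Lu+b\mapsto u_k$ is a well-defined linear functional on $H(S)$. Let $d$ be a vector that represents it. Then $d$ satisfies (5) in $M$.

We claim that, for each $w\in S$, the vector $\ell'_w-\ell_w$ can be written as $Lu+b$ with $u_k=0$. For $w\le k$, this is Lemma 8(ii). In case (b), apply Lemma 8(ii) to the shared subset. In case (a), take $u$ and $b$ from Lemma 8(ii). Since $\ell'_w-\ell_w\in\mathbb R^{Lin(w)}$, we have $u\in\mathcal U(S,Lin(w)\cup Non(S))$, and so $u_k=0$ by Lemma 2(i).

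Thus $\ell'_w\cdot d=\ell_w\cdot d$ for all $w\in S$, and $d$ satisfies (5) in $M'$ too. Now apply Lemma 6 in both models. ∎

The order of removal matters in the following algorithm. Removing the *last* untied node secures condition (a), and treating single nodes before c-components secures condition (b).

**Algorithm 1.** PL-ID$(G,X,Y)$

1. For each $v\in R$, compute $K(v)=\text{Reduce}(\{v\},Lin(v))$.
2. For each c-component $C$ of $R$, compute $\text{Reduce}(C,\emptyset)$.
3. If one of these sets meets $X$, return it as a g-hedge. Otherwise, return formula (1).

**Procedure** Reduce$(T,A)$

1. Set $S\leftarrow V$.
2. Replace $S$ by its c-component containing $T$.
3. If every node of $S\setminus T$ is tied to $A\cup Non(S)$ in $S$, return $S$.
4. Remove from $S$ the last node of $S\setminus T$ that is not tied, and go to step 2.

**Theorem 2.** *On a graph with $n$ nodes and $m$ edges, Algorithm 1 runs in time $O(n^3(n+m))$. Either it returns a g-hedge, or $P(y\mid do(x))$ is identified at every generic $\Lambda$.*

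*Proof.* There are at most $2n$ calls to Reduce, each with at most $n$ iterations. In each iteration, one maximum flow with unit vertex capacities, followed by one search of the residual network, finds all tied nodes. This takes time $O(n(n+m))$.

Let $F$ be the output of a call with root $(T,A)$. If $F$ meets $X$, it is a g-hedge by definition. Otherwise $F\subseteq R$, because every node of $F$ has a directed path to $T$ within $F$. Being c-connected, $F$ then lies in the c-component of $R$ that contains $T$. So if no g-hedge is returned, then for each c-component $C$ of $R$,
$$\text{Reduce}(C,\emptyset)=C\qquad\text{and}\qquad K(w)\subseteq C\ \text{ for all }w\in C.$$

We show that $S$ remains shared during every call. Step 2 of Reduce is covered by Lemma 7. Let $k$ be the node removed in step 4. By Lemma 2(ii), $k$ is not tied to $Non(S)$. Let $w\in S$ with $w>k$.

- If $w\notin T$, then $w$ is tied to $A\cup Non(S)$ by the choice of $k$. Lemma 2(iii) and (ii) give condition (a).
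- If the root is $(\{v\},Lin(v))$ and $w=v$, condition (a) holds by the choice of $k$. Together with the first case and Lemma 9, this shows that every $K(v)$ is shared.
- If the root is $(C,\emptyset)$ and $w\in C$, then $K(w)\subseteq C\subseteq S\setminus\{k\}$, so condition (b) holds.

Lemma 9 therefore applies at every removal. Every $C$ is shared, and (1) takes the same value in $M$ and $M'$. ∎

This also completes the proof of Theorem 1.

The lines of integration can be computed from the observed density, without knowing $\Lambda$. By Lemma 8(i), each c-factor already computed reveals its subspace $H$. For each $w\in S$, choose any
$$\tilde\ell_w\in\big(e_w+\mathbb R^{Lin(w)}\big)\cap H(S_{\le w}),$$
using $H(K(w))$ instead of $H(S_{\le w})$ when the root is $(C,\emptyset)$ and $w\in C$. Then solve (5) with $\tilde\ell$ in place of $\ell$.

The proof of Lemma 9 uses only these properties of $\ell'_w$, so the direction $d$ constructed there is a solution. By triangularity, the $\tilde\ell_w$ and $\mathbb R^{Non(S)}$ span $H(S)$. Any other solution therefore differs from $d$ by a direction along which $Q[S]$ is constant, and it gives the same integral.

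## 5 The Linear Coefficients

### 5.1 Identifying a Coefficient

The set $K(v)=\text{Reduce}(\{v\},Lin(v))$ does not depend on $X$ or $Y$, and the proof of Theorem 2 shows that it is shared for every $v\in V$. It also determines which coefficients are identified.

**Theorem 3.** *Let $\Lambda$ be generic and let $p\Rightarrow v$ be a linear edge. Put $F=K(v)$ and $A=Lin(v)\cup Non(F)$. Then $\lambda_{pv}$ is identified at $\Lambda$ if and only if*
$$p\notin Non(F)\qquad\text{and}\qquad \nu(V\setminus F,A\setminus\{p\})<\nu(V\setminus F,A).$$

*Proof.* The vectors $Lu$ with $u\in\mathcal U(F,A)$ form the kernel of $(L^{-1})_{V\setminus F,A}$. By (2), the inequality says that all of them vanish at $p$.

Suppose that both conditions hold. Since $F$ is shared, Lemma 8(ii) gives $\ell'_v-\ell_v=Lu+b$ with $u\in\mathcal U(F,A)$ and $b\in\mathbb R^{Non(F)}$. Both terms vanish at $p$, so $\lambda'_{pv}=\lambda_{pv}$.

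Suppose that a condition fails. Choose $u\in\mathcal U(F,A)$ with support $F\setminus\{v\}$. If the inequality fails, choose it so that also $(Lu)_p\neq0$. Let $\delta$ be $Lu$ with its entries on $Non(F\setminus\{v\})$ set to zero, except that $\delta_p=1$ if $p$ belongs to that set. Since $p\notin Non(v)$, we have $\delta_p\ne0$ in either case. The two models of Lemma 4 then disagree on $\lambda_{pv}$. ∎

For example, add to Example 1 a node $m$ with $t\Rightarrow m\Rightarrow x$ and $m\leftrightarrow x$. By Theorem 3, neither coefficient in the equation for $x$ is identified. By Theorem 1, the effect of $x$ on $y$ still is.

### 5.2 Non-Generic Coefficients

One could instead require identification at every $\Lambda$. Unless P = NP, this version has no polynomial-time solution.

**Theorem 4.** *It is coNP-hard to decide whether $P(y\mid do(x))$ is identified at every $\Lambda$.*

*Proof.* Satisfiability remains NP-complete when each clause has only positive or only negative literals (Garey and Johnson, 1979). Take such a formula, with at least one clause of each sign.

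Create nodes $x_0$ and $y$, nodes $t_i$ and $w_i$ for each variable $i$, and a node for each occurrence of a literal. Add the edges
$$t_i\Rightarrow w_i\to x_0\to y,\qquad w_i\leftrightarrow x_0 .$$
Add $o\to t_i$ for each positive occurrence $o$ of $i$, and $o\Rightarrow w_i$ for each negative one. Form a sequence of layers: $\{y\}$, then the positive clauses, then the negative clauses, then $\{x_0\}$. The layer of a clause consists of its occurrence nodes. Join consecutive layers completely by bidirected edges. Let $X$ consist of $x_0$ and the negative occurrences, and let $Y$ consist of $y$ and all the $w_i$.

Each $\{w_i\}$ is a c-component of the initial segment $V\setminus\{x_0,y\}$. By Lemmas 7 and 8(ii), all coefficients are therefore identified at every $\Lambda$. So identification at $\Lambda$ is unaffected if we delete the linear edges whose coefficient is zero. Call the resulting graph $G_\Lambda$. Its linear edges form disjoint stars, so each minor of $L$ is zero or a signed monomial, and $\Lambda$ is generic for $G_\Lambda$. By Theorem 1, it suffices to show that the formula is satisfiable if and only if some $G_\Lambda$ has a g-hedge.

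Given a satisfying assignment, put $\lambda_{t_iw_i}=0$ for the false variables and set all other coefficients to one. Then $y$ and the positive occurrences of true variables form a c-component $C$ of $R$. Let $F$ consist of $C$, the node $x_0$ and, for each false variable $i$, the node $w_i$ and the negative occurrences of $i$. This set meets every layer, so it is c-connected. The vector $e_{x_0}$ and the vectors $L^{-1}e_{w_i}$ for false $i$ lie in $\mathcal U(F,Non(F))$, and their supports cover $F\setminus C$. So $F$ is a g-hedge.

Conversely, let $F$ be a g-hedge of $G_\Lambda$ with root $(T,A)$. If $F$ contains a negative occurrence, it contains that node's child $w_i$, and hence $x_0$ by c-connectedness. So $x_0\in F$ in all cases. Its child $y$ is then in $F$. Since $y$ has no children, $y\in T$, and so $A=\emptyset$. By c-connectedness, $F$ meets every layer and contains no $t_i$.

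A positive occurrence of $i$ in $F$ has no child in $F$. It therefore lies in $T\subseteq R$, which forces $\lambda_{t_iw_i}\neq0$. A negative occurrence $o$ of $i$ in $F$ is tied, so $u_o\ne0$ for some $u\in\mathcal U(F,Non(F))$. Neither $o$ nor $t_i$ lies in $Non(F)$, so $u_o=\lambda_{ow_i}u_{w_i}$ and $\lambda_{t_iw_i}u_{w_i}=0$. This forces $\lambda_{t_iw_i}=0$. Declaring $i$ true exactly when $\lambda_{t_iw_i}\neq0$ therefore satisfies every clause. ∎

## 6 Conclusion

We have shown that c-component decomposition, combined with integration along lines, is complete for interventional distributions in causal graphs with any set of linear edges. The same recursion decides which coefficients are identified, and both questions are answered in polynomial time.

Three limits should be noted. First, the line integrals use the full support in (A2), as control function arguments do. Second, our notion of identification is uniform over error distributions. For fully linear graphs it is therefore stricter than the notion behind the half-trek criterion, which also discards exceptional error covariances, and we do not settle that problem. Third, the mean of an outcome may be identified when its distribution is not, and a complete criterion for means remains open.

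## References

Blundell, R. and Powell, J. L. (2003). Endogeneity in nonparametric and semiparametric regression models. In *Advances in Economics and Econometrics*, vol. II. Cambridge University Press.

Brito, C. and Pearl, J. (2002). Generalized instrumental variables. *UAI*.

Chen, B. (2015). Decomposition and identification of linear structural equation models. arXiv:1508.01834.

Chen, B., Kumor, D. and Bareinboim, E. (2017). Identification and model testing in linear structural equation models using auxiliary variables. *ICML*.

Chen, Y. and Darwiche, A. (2024). Constrained identifiability of causal effects. arXiv:2412.02869.

Dörfler, J., van der Zander, B., Bläser, M. and Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. *Ann. Statist.* 39, 865–886.

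Drton, M. and Weihs, L. (2016). Generic identifiability of linear structural equation models by ancestor decomposition. *Scand. J. Statist.* 43.

Foygel, R., Draisma, J. and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.* 40, 1682–1713.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Gill, R. D. and Robins, J. M. (2001). Causal inference for complex longitudinal data: the continuous case. *Ann. Statist.* 29.

Hollering, B., Misra, P. and Sturma, N. (2026). Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

Kumor, D., Chen, B. and Bareinboim, E. (2019). Efficient identification in linear structural causal models with instrumental cutsets. *NeurIPS*.

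Kumor, D., Cinelli, C. and Bareinboim, E. (2020). Efficient identification in linear structural causal models with auxiliary cutsets. *ICML*.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Shpitser, I., Wood-Doughty, Z. and Tchetgen Tchetgen, E. J. (2023). The proximal ID algorithm. *J. Mach. Learn. Res.* 24.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* 38.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Tikka, S., Hyttinen, A. and Karvanen, J. (2019). Identifying causal effects via context-specific independence relations. *NeurIPS*.

Tramontano, D., Drton, M. and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.
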